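# Robust weighted sums can have exponentially smaller semidefinite reformulations than their separate objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Chuong et al. (2022) compute robust Pareto solutions of uncertain convex quadratic multiobjective problems from a semidefinite program (SDP) with one matrix block for each uncertain objective and each uncertain constraint. In this paper, we ask how far the total order of these blocks can be reduced in an exact reformulation that is valid for all coefficient data. We first observe that for the constraints, and for the Chebyshev scalarization, the optimal orders of the separate blocks add up. We then show that weighted sums behave differently.

For $p$ objectives whose uncertainty sets are full-dimensional coverage polytopes in $\mathbb R^m$, possibly all different, the least order lies between $mp+1$ and $mp+2^m-1$. For large $m$ and almost all such sets with 0/1 weights, separate blocks need total order more than $p\,2^{m/4}/m$. Thus, for $p\ge 2^m$, the saving is a factor exponential in $m$, and the remaining cost of $m$ per objective is optimal. For regular $N$-gons the least order lies between $2p+1$ and $2p+N-2$. For almost all boxes with truncated corners, an exponential gap remains even if the separate blocks may approximate the uncertainty sets within $\ell_1$-distance $1/10$. For pyramids, at most $p-1$ can be saved. The bounds concern matrix order, not the number of variables.

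**Keywords** Multiobjective program · Robust optimization · Semidefinite programming · Extension complexity · Positive semidefinite rank

**Mathematics Subject Classification** 90C29 · 90C17 · 90C22 · 52B12

## 1 Introduction

Multiobjective models are often built from estimated data. The minmax robust approach (Ben-Tal et al., 2009; Kuroiwa and Lee, 2012; Ehrgott et al., 2014) replaces each objective and each constraint by its worst case over an uncertainty set. Pareto solutions of the resulting problem are then found by scalarization, for example by minimizing a weighted sum or a weighted maximum (the *Chebyshev* scalarization).

For convex quadratic functions with spectrahedral uncertainty, Chuong et al. (2022, Theorem 4.1) showed that, under regularity assumptions, the robust weighted-sum problem is solved by an SDP. Each objective and each constraint contributes a block of the same order as the linear matrix inequality (LMI) defining its uncertainty set. They also proposed a comparison with other reformulations, such as those of Ben-Tal et al. (2015). This suggests a question about all exact reformulations: once each block has been made as small as possible, must the blocks still be paid for one by one?

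The size of a single block is studied in the theory of extended formulations. Gouveia, Parrilo and Thomas (2013), extending Yannakakis (1991), expressed it as a positive semidefinite (psd) rank. Gouveia, Robinson and Thomas (2013) proved that an $m$-dimensional polytope needs order at least $m+1$, and characterized equality by entrywise square roots of the slack matrix. Briët et al. (2015) and Averkov et al. (2018), following Rothvoß (2013), obtained exponential lower bounds by counting. Fawzi and Safey El Din (2018) proved that a polytope with $N$ vertices needs order at least $\sqrt{\log_2N}$.

A robust weighted sum corresponds to the Cartesian product of the uncertainty sets. For *linear* formulations of products, sizes add when one factor is a pyramid (Tiwary et al., 2017). Additivity in general was disproved by Shitov (see the account in Liu, 2026), and Liu (2026) obtained a saving of a fixed fraction of the total. For *semidefinite* formulations, a saving of one per factor is familiar: a segment needs order $2$, while the $p$-cube needs order $p+1$. We know of no published example of polytopes for which the semidefinite order per factor falls by an unbounded ratio.

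We construct such examples, and for two families we determine the cost per objective exactly. The table gives the least total order for $p$ objectives. The sets are defined in Sects. 3 and 4, and $s_r$ is the least order for the $r$th objective alone. "Almost all" refers to large $m$ and is made precise in Theorem 5.2.

| Uncertainty sets | Separate blocks, constraints, or Chebyshev | Weighted sum |
|---|---|---|
| Coverage polytopes in $\mathbb R^m$ | $>p\,2^{m/4}/m$ for almost all 0/1 weights | between $mp+1$ and $mp+2^m-1$ |
| Regular $N$-gons | $\ge p\sqrt{\log_2N}$ | between $2p+1$ and $2p+N-2$ |
| Truncated boxes in $\mathbb R^m$ | $>p\,2^{m/4}/m$ for almost all, even with $\ell_1$-error $1/10$ | between $mp+1$ and $(2m+1)p+2^m+1$ |
| Pyramids | $\sum_r s_r$ | $\ge\sum_r s_r-(p-1)$ |

Two known ideas enter the construction. One is a Schur complement in which many columns share an identity block. It is used in quadratic matrix programming (Beck, 2007) and in small lifts of the Euclidean ball (see Li and Shu, 2026). The other is that a 0/1 slack equals its own square, as in Gouveia, Robinson and Thomas (2013). The new step is to find Hilbert-space-valued square roots of slack matrices in which only a low-dimensional part is private to each objective. The lower bounds adapt the block argument in Fawzi et al. (2015) and the counting argument of Averkov et al. (2018).

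Section 2 defines the problems and the size measure. Section 3 gives the lower bounds, Sect. 4 the constructions, and Sect. 5 the exponential separations. Section 6 concludes, and the Appendix writes out the SDP for coverage polytopes.

## 2 Preliminaries and sizes of robust counterparts

We write $[m]:=\{1,\dots,m\}$, $e_i$ for the $i$th unit vector and $\mathbf 1_A$ for the indicator vector of $A$. The symbol $\mathbb 1[\cdot]$ equals $1$ if its argument is true and $0$ otherwise. All uncertainty sets are nonempty, compact and convex. For such a set $\Omega$, put
$$\sigma_\Omega(c):=\max_{u\in\Omega}c^Tu,\qquad E(\Omega):=\{(c,\tau)\mid\sigma_\Omega(c)\le\tau\}.$$

The robust problem of Chuong et al. (2022) has the form
$$\min_{x\in\mathbb R^n}\big\{(F_1(x),\dots,F_p(x))\ \big|\ \tilde q_l(x)+\sigma_{\Theta_l}(d^l(x))\le0,\ l=1,\dots,k\big\},\tag{RP}$$
where $F_r(x):=q_r(x)+\sigma_{\Omega_r}(c^r(x))$. Here $q_r,\tilde q_l$ are convex quadratics, $c^r,d^l$ are affine maps, and $\Omega_r,\Theta_l$ are the uncertainty sets. Throughout, we fix weights $\alpha_1,\dots,\alpha_p>0$. A feasible minimizer of $\sum_r\alpha_rF_r$ is a robust Pareto solution.

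**Definition 2.1** (*Order*) A *description of order $M$* of a convex set $C$ is a representation
$$C=\{y\mid \exists z:\ (y,z)\in\mathcal L,\ L(y,z)\succeq0\},$$
where $\mathcal L$ is an affine subspace and $L$ is an affine map into the symmetric $M\times M$ matrices. The least such $M$ is $\operatorname{ord}C$ (possibly $\infty$). We put $s(\Omega):=\operatorname{ord}E(\Omega)$.

Thus the orders of several LMIs add, a scalar inequality counts as one, and equations are free. The order is unchanged by linear isomorphisms and by adding free coordinates. We study three sets:
$$\begin{aligned}
\mathcal W&:=\Big\{((c^r,b_r)_r,\tau)\ \Big|\ \textstyle\sum_r\alpha_r(b_r+\sigma_{\Omega_r}(c^r))\le\tau\Big\},\\
\mathcal M&:=\Big\{((c^r,b_r)_r,\tau)\ \Big|\ \max_r\alpha_r(b_r+\sigma_{\Omega_r}(c^r))\le\tau\Big\},\\
\mathcal C&:=\big\{(d^l,b_l)_l\ \big|\ b_l+\sigma_{\Theta_l}(d^l)\le0,\ l=1,\dots,k\big\}.
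\end{aligned}$$
They are the epigraphs of the two scalarizations, and the feasible set, of linear instances of (RP) whose decision variables are the coefficients themselves. A reformulation that represents these objects exactly for all data must therefore describe them.

Conversely, descriptions of $\mathcal W$ and $\mathcal C$ solve every instance. For $q(x)=x^TQx+\xi^Tx+\beta$, put $q(x,W):=\operatorname{Tr}(QW)+\xi^Tx+\beta$, as in Chuong et al. (2022). Consider
$$\inf\Big\{\tau\ \Big|\ \begin{pmatrix}1&x^T\\x&W\end{pmatrix}\succeq0,\ \big((c^r(x),q_r(x,W))_r,\tau\big)\in\mathcal W,\ (d^l(x),\tilde q_l(x,W))_l\in\mathcal C\Big\}.\tag{2.1}$$
For convex $q$ we have $q(x,W)\ge q(x)$ whenever $W\succeq xx^T$, with equality at $W=xx^T$. Hence $(x,\tau)$ extends to a feasible point of (2.1) exactly when $x$ is feasible for (RP) and $\sum_r\alpha_rF_r(x)\le\tau$. Problem (2.1) is an SDP of order $n+1+\operatorname{ord}\mathcal W+\operatorname{ord}\mathcal C$.

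Since $\sum_r\alpha_r\sigma_{\Omega_r}(c^r)=\sigma_{\Omega_1\times\dots\times\Omega_p}(\alpha_1c^1,\dots,\alpha_pc^p)$, we have
$$\operatorname{ord}\mathcal W=s(\Omega_1\times\dots\times\Omega_p).\tag{2.2}$$

The *psd rank* of a nonnegative matrix $S$, with arbitrary index sets, is the least $M$ such that $S_{ij}=\operatorname{Tr}(\Lambda_iX_j)$ for some $M\times M$ matrices $\Lambda_i,X_j\succeq0$. We need the conic form of the factorization theorem of Gouveia, Parrilo and Thomas (2013).

**Lemma 2.2** *Let the closed convex cone $C$ be generated by a set $\mathcal G$, and let $C=\{y\mid\lambda^Ty\ge0\ \forall\lambda\in\mathcal D\}$. Then $\operatorname{ord}C$ is the psd rank of $(\lambda^Ty)_{y\in\mathcal G,\lambda\in\mathcal D}$.*

*Proof* A factorization $\lambda^Ty=\operatorname{Tr}(\Lambda_yX_\lambda)$ gives the description
$$C=\{y\mid\exists\Lambda\succeq0:\ \operatorname{Tr}(\Lambda X_\lambda)=\lambda^Ty\ \ \forall\lambda\in\mathcal D\},$$
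because the right-hand side is a convex cone that contains $\mathcal G$ and lies in $C$.

Conversely, take a description of $C$. Replace $\mathcal L$ by the affine hull of the feasible pairs $(y,z)$, and delete the common kernel of the matrices $L(y,z)$. The description is now strictly feasible. For $\lambda\in\mathcal D$, the minimum of $\lambda^Ty$ on $C$ is zero. Strong duality gives $X_\lambda\succeq0$ with $\lambda^Ty=\operatorname{Tr}(L(y,z)X_\lambda)$ on $\mathcal L$. For $y\in\mathcal G$, put $\Lambda_y:=L(y,z)$ with any feasible $z$. ∎

Let $\Omega=\{u\mid\ell_a(u)\ge0,\ a\in\mathcal A\}$ be a full-dimensional polytope, given by finitely many affine functions $\ell_a$. By the Farkas lemma, these inequalities generate the cone $E(\Omega)$ of valid inequalities. So $s(\Omega)$ is the psd rank of the *slack matrix* $(\ell_a(v))$, where $v$ runs over the vertices. This is the usual semidefinite extension complexity of $\Omega$.

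## 3 Lower bounds for exact reformulations

In this section, we show that constraints cannot share blocks, and we bound the possible sharing among objectives. The following lemma is known for finite matrices (Fawzi et al., 2015).

**Lemma 3.1** *The psd rank of $\begin{pmatrix}S_1&*\\0&S_2\end{pmatrix}$ is at least the sum of the psd ranks of $S_1$ and $S_2$.*

*Proof* Take a factorization, and let $U$ be the sum of the ranges of the factors $X_j$ in the first block of columns. Each factor $\Lambda_i$ in the second block of rows satisfies $\operatorname{Tr}(\Lambda_iX_j)=0$ for these $j$, so it annihilates $U$. Compressing the factors to $U$ factorizes $S_1$. Compressing them to $U^\perp$ factorizes $S_2$. ∎

**Theorem 3.2** *The following assertions hold.*

(i) **(Constraints and Chebyshev scalarization)** $\operatorname{ord}\mathcal C=\sum_ls(\Theta_l)$ *and* $\operatorname{ord}\mathcal M=\sum_rs(\Omega_r)$.

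(ii) **(Weighted sums)** *If $N_r$ is the normal cone of $\Omega_r$ at any one of its points, then*
$$\operatorname{ord}\mathcal W\ge s(\Omega_1)+\sum_{r=2}^p\operatorname{ord}N_r.$$

(iii) **(Polytopes)** *If all $\Omega_r$ are $m$-dimensional polytopes, then*
$$\operatorname{ord}\mathcal W\ge m(p-1)+\max_rs(\Omega_r)\ge mp+1.$$

*Proof* (i) Up to linear isomorphism, $\mathcal C=\prod_lE(\Theta_l)$ and $\mathcal M=\mathbb R\times\prod_rE(\Omega_r)$. For a product of cones, the matrix in Lemma 2.2 can be chosen block diagonal. Lemma 3.1 gives the lower bounds, and separate descriptions attain them.

(ii) By (2.2) and induction, it suffices to show that $s(\Omega\times\Omega')\ge s(\Omega)+\operatorname{ord}N$, where
$$N=\{c'\mid c'^T(\bar u-u')\ge0\ \ \forall u'\in\Omega'\}$$
is the normal cone at $\bar u\in\Omega'$. Fix $u_0\in\Omega$. In the matrix of $E(\Omega\times\Omega')$, select first the rows $(c,0,\tau)$ with $(c,\tau)\in E(\Omega)$, and then the rows $(0,c',c'^T\bar u)$ with $c'\in N$. Select first the columns of the points $(u,\bar u)$, $u\in\Omega$, and then those of the points $(u_0,u')$, $u'\in\Omega'$. The lower left block is zero. The diagonal blocks are $(\tau-c^Tu)$ and $(c'^T(\bar u-u'))$. Now apply Lemmas 2.2 and 3.1.

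(iii) Choose faces $\{\bar u\}=P_0\subsetneq P_1\subsetneq\dots\subsetneq P_m=\Omega_r$. For $j\in[m]$, let $c_j$ expose $P_{j-1}$ and take $u_j\in P_j\setminus P_{j-1}$. Then $c_j^T(\bar u-u_i)$ is zero for $i<j$ and positive for $i=j$. By Lemma 3.1, the normal cone at $\bar u$ has order at least $m$. The first inequality follows from (ii) after relabelling the objectives. The second is the bound $s(\Omega_r)\ge m+1$ of Gouveia, Robinson and Thomas (2013). ∎

**Remark 3.3** The joint epigraph $\{b_r+\sigma_{\Omega_r}(c^r)\le\tau_r,\ r=1,\dots,p\}$ is also, up to free coordinates, a product of the cones $E(\Omega_r)$. Its order is therefore $\sum_rs(\Omega_r)$. A substantially smaller SDP must give up bounding each worst-case objective by its own linear expression, as the SDP of Chuong et al. (2022) does.

**Example 3.4** (*Pyramids allow almost no sharing*) Let $\Omega_r:=\operatorname{conv}(\{0\}\cup(B_r\times\{1\}))$, with $B_r$ compact and convex. Then $\sigma_{\Omega_r}(c,c_0)=\max\{0,\sigma_{B_r}(c)+c_0\}$, so $s(\Omega_r)\le s(B_r)+1$. The normal cone at the apex is isomorphic to $E(B_r)$. Theorem 3.2(ii) gives
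$$\operatorname{ord}\mathcal W\ge\sum_rs(\Omega_r)-(p-1).$$
A large saving thus requires some structure in the uncertainty sets.

## 4 Sharing one matrix inequality among the objectives

In this section, we give a sufficient condition for sharing and verify it for three families.

**Definition 4.1** Let $\Omega=\{u\mid\ell_a(u)\ge0,\ a\in\mathcal A\}$ be a full-dimensional polytope. A *$(t,D)$-root* of $\Omega$ consists of

- vectors $\varphi_a\in\mathbb R^t$,
- vectors $\psi_a$ in a real Hilbert space $\mathcal H$ that span a subspace of dimension at most $D$,
- a linear map $Y_v:\mathbb R^t\to\mathcal H$ for each vertex $v$,

such that
$$\ell_a(v)=\|\psi_a-Y_v\varphi_a\|^2\quad\text{for all }a\text{ and }v.\tag{4.1}$$

The next theorem shows that $t$ is paid for each objective, whereas $D$ is paid only once.

**Theorem 4.2** (Sharing) *If $\Omega_r$ has a $(t_r,D)$-root for $r=1,\dots,p$, then*
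$$\operatorname{ord}\mathcal W\le t_1+\dots+t_p+D.$$

*Proof* Fix $r$. Let $P:\mathcal H\to\mathbb R^D$ be the orthogonal projection onto the span of the $\psi_a$, followed by an isometric embedding of that span. Put
$$B^r_v:=PY_v,\qquad Z^r_v:=Y_v^*Y_v-(B^r_v)^TB^r_v\succeq0,\qquad\hat\psi^r_a:=P\psi_a .$$
By (4.1) and the Pythagorean theorem,
$$\ell^r_a(v)=\|\hat\psi^r_a-B^r_v\varphi^r_a\|^2+(\varphi^r_a)^TZ^r_v\varphi^r_a.\tag{4.2}$$

For a vertex $\mathbf v=(v_1,\dots,v_p)$ of $\Omega_1\times\dots\times\Omega_p$, define
$$R_{\mathbf v}:=\big(I_D,\,-B^1_{v_1},\dots,-B^p_{v_p}\big),\qquad X_{\mathbf v}:=R_{\mathbf v}^TR_{\mathbf v}+\operatorname{diag}(0,Z^1_{v_1},\dots,Z^p_{v_p})\succeq0.$$
For the inequality $a$ of $\Omega_r$, define $\zeta_{r,a}:=(\hat\psi^r_a,0,\dots,0,\varphi^r_a,0,\dots,0)$, with $\varphi^r_a$ in the block of objective $r$. Then (4.2) gives
$$\zeta_{r,a}^TX_{\mathbf v}\zeta_{r,a}=\ell^r_a(v_r).$$
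This factorizes the slack matrix of the product with matrices of order $D+\sum_rt_r$. The claim follows from Lemma 2.2 and (2.2). ∎

**Coverage uncertainty.** Let $w=(w_T)$ be nonnegative weights on the nonempty sets $T\subseteq[m]$. Assume that each $i\in[m]$ lies in some $T$ with $w_T>0$. The *coverage polytope* of $w$ is
$$\Omega(w):=\Big\{u\in\mathbb R^m_+\ \Big|\ \sum_{i\in A}u_i\le\Gamma(A)\ \ \forall A\subseteq[m]\Big\},\qquad\Gamma(A):=\sum_{T\cap A\ne\emptyset}w_T .$$
It is full-dimensional and imposes a budget on every group of parameters. It models sources of disturbance $T$, each of which can spread an amount up to $w_T$ over the parameters in $T$.

**Theorem 4.3** (Coverage polytopes cost $m$ per objective) *Let $\Omega_r=\Omega(w^r)\subset\mathbb R^m$, where each $w^r$ has at most $D\le2^m-1$ nonzero entries. Then*
$$mp+1\le\operatorname{ord}\mathcal W\le mp+D.$$

*Proof* The lower bound is Theorem 3.2(iii). For the upper bound, we construct an $(m,D)$-root of $\Omega(w)$.

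The function $\Gamma$ is nondecreasing and submodular, with $\Gamma(\emptyset)=0$. By the greedy theorem of Edmonds (1970), each vertex $v$ arises from a possibly empty list of distinct indices $i_1,\dots,i_\nu$ through
$$v_{i_j}=\Gamma(\{i_1,\dots,i_j\})-\Gamma(\{i_1,\dots,i_{j-1}\}),$$
the other coordinates being zero. Hence $v=\sum_Tw_Ty_T$, where $y_T=e_i$ for the first listed index $i\in T$, and $y_T=0$ if there is none.

Let $\mathcal H$ have one coordinate for each $T$ with $w_T>0$, and put $Y_v\varphi:=(\sqrt{w_T}\,y_T^T\varphi)_T$. For the budget inequality of $A$, take
$$\varphi_A:=\mathbf 1_A,\qquad\psi_A:=\big(\sqrt{w_T}\,\mathbb 1[T\cap A\ne\emptyset]\big)_T .$$
Each number $\mathbb 1[T\cap A\ne\emptyset]-y_T^T\mathbf 1_A$ is $0$ or $1$, and so equals its square. Therefore
$$\|\psi_A-Y_v\varphi_A\|^2=\sum_Tw_T\big(\mathbb 1[T\cap A\ne\emptyset]-y_T^T\mathbf 1_A\big)=\Gamma(A)-\sum_{i\in A}v_i .$$
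For the inequality $u_i\ge0$, take $\varphi:=e_i$ and $\psi:=0$. Then $\|Y_ve_i\|^2=v_i$. Now apply Theorem 4.2. ∎

**Polygonal uncertainty.** The same optimal cost occurs in the plane, although the slacks are no longer built from 0/1 quantities.

**Theorem 4.4** (Regular polygons cost 2 per objective) *Let each $\Omega_r\subset\mathbb R^2$ be an invertible affine image of a regular polygon with at most $N$ vertices. Then*
$$2p+1\le\operatorname{ord}\mathcal W\le2p+N-2.$$

*Proof* By Theorems 3.2(iii) and 4.2, it suffices to find a $(2,N-2)$-root of the regular $N$-gon. Put $h:=\pi/N$. For $a,b\in\{0,\dots,N-1\}$, the vertices and inequalities are
$$v_b=(\cos(2b+1)h,\ \sin(2b+1)h),\qquad\ell_a(u)=\cos h-u_1\cos2ah-u_2\sin2ah .$$
With $\theta:=(a-b)h$, the slack is
$$\ell_a(v_b)=\cos h-\cos(2\theta-h)=2\sin\theta\,\sin(\theta-h).\tag{4.3}$$

Define $\varphi(x):=(\cos x,\sin x)\in\mathbb R^2$ and
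$$\psi(x):=\Big(\frac{\varphi((2j+1)x)}{\sqrt{j(j+1)}}\Big)_{j\ge1}\in\ell_2 .$$
Both maps change sign when $\pi$ is added to $x$. We have $\langle\psi(x),\psi(y)\rangle=\kappa(x-y)$, where, for $0\le x\le\pi$,
$$\kappa(x)=\sum_{j\ge1}\frac{\cos(2j+1)x}{j(j+1)}=\cos x-2\sin x\sum_{j\ge1}\frac{\sin2jx}{j}=\cos x-(\pi-2x)\sin x.\tag{4.4}$$
The second equality is summation by parts. The third uses $\sum_j\sin(2jx)/j=\pi/2-x$ on $(0,\pi)$. In particular, $\kappa(0)=1$ and $\kappa(\pi-x)=-\kappa(x)$.

Put $\varphi_a:=\varphi(ah)$ and $\psi_a:=\psi(ah)$ for all integers $a$. Let $Y_b$ be the linear map with $Y_b\varphi_b=\psi_b$ and $Y_b\varphi_{b+1}=\psi_{b+1}$. Adding $N$ to $a$ changes neither (4.3) nor $\|\psi_a-Y_b\varphi_a\|$, so we may assume $h\le\theta\le\pi$. The angles
$$A:=\theta-h,\qquad B:=h,\qquad C:=\pi-\theta$$
are then nonnegative and sum to $\pi$. Since $\sin B\,\varphi_a=\sin C\,\varphi_{b+1}-\sin A\,\varphi_b$, we get
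$$\sin B\,(\psi_a-Y_b\varphi_a)=\sin B\,\psi_a+\sin A\,\psi_b-\sin C\,\psi_{b+1}.$$
The squared norm of the right-hand side is
$$\sin^2A+\sin^2B+\sin^2C-2\big(\sin B\sin C\,\kappa(A)+\sin A\sin C\,\kappa(B)+\sin A\sin B\,\kappa(C)\big).$$

Insert (4.4). By the law of cosines, the cosine terms cancel the three squares. What remains is
$$2\sin A\sin B\sin C\,\big(3\pi-2(A+B+C)\big)=2\pi\sin A\sin B\sin C .$$
By (4.3), this means $\|\psi_a-Y_b\varphi_a\|^2=(\pi/\sin h)\,\ell_a(v_b)$. Rescaling the norm gives (4.1).

Finally, replace $\psi_a$ by $\psi_a-Y_0\varphi_a$ and $Y_b$ by $Y_b-Y_0$. This preserves (4.1) and makes $\psi_0=\psi_1=0$, so that $D\le N-2$. ∎

For $p$ regular $N$-gons, Theorem 3.2(i) and the vertex bound of Fawzi and Safey El Din (2018) give $\operatorname{ord}\mathcal M\ge p\sqrt{\log_2N}$. The ratio $\operatorname{ord}\mathcal M/\operatorname{ord}\mathcal W$ is therefore unbounded already with two uncertain parameters per objective.

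**Box uncertainty with excluded corners.** For $\mathcal X\subseteq\{0,1\}^m$, define the *truncated box*
$$\Pi(\mathcal X):=\{u\in[0,1]^m\mid\|u-a\|_1\ge1/3\ \ \forall a\in\mathcal X\}.$$
The function $u\mapsto\|u-a\|_1$ is affine on the box, so $\Pi(\mathcal X)$ is a polytope. It excludes an arbitrary list of extreme scenarios.

**Theorem 4.5** (Truncated boxes) *If $\Omega_r=\Pi(\mathcal X_r)$ for arbitrary sets $\mathcal X_r\subseteq\{0,1\}^m$, then*
$$mp+1\le\operatorname{ord}\mathcal W\le(2m+1)p+2^m+1 .$$

*Proof* By Theorems 3.2(iii) and 4.2, it suffices to find a $(2m+1,\,2^m+1)$-root of $\Pi(\mathcal X)$.

*The slacks.* The removed corner simplices have disjoint closures. So a vertex $v$ is of one of two types:

1. a corner $b\notin\mathcal X$;
2. the point at distance $1/3$ from a corner $b\in\mathcal X$ along the edge in some direction $i$.

For $a\in\mathcal X$, put $z_j:=|a_j-b_j|$ and $\nu:=\sum_jz_j$. The slack $\|v-a\|_1-1/3$ equals $\nu-1/3$ for type 1, where $\nu>0$. It equals $\nu-2z_i/3$ for type 2. In both cases it has the form
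$$\sum_j\theta_jz_j-\delta\,\mathbb 1[\nu>0],\tag{4.5}$$
with coefficients depending only on $v$. For type 1, $\delta=1/3$ and all $\theta_j=1$. For type 2, $\delta=0$ and all $\theta_j\ge1/3$.

*An integral identity.* For $x\in[0,\pi/2]$, consider the unit vectors
$$\omega_0=(1,0),\quad\omega_1=(\cos x,\sin x),\quad\omega_0'=(0,1),\quad\omega_1'=(\sin x,-\cos x).$$
Let $P_b(x):=\omega_{b_1}\otimes\dots\otimes\omega_{b_m}$. Let $P_{b,j}(x)$ be the same product with its $j$th factor replaced by $\omega'_{b_j}$. The vectors $P_b,P_{b,1},\dots,P_{b,m}$ are orthonormal, and
$$\langle P_a,P_b\rangle=\cos^\nu x,\qquad\langle P_a,P_{b,j}\rangle=\sin x\cos^{\nu-1}x\quad\text{if }z_j=1 .$$
Put $\gamma(x):=\delta+\pi/4-x/2$ and $\rho(x):=1-\cos^\nu x$, with $\rho\equiv0$ if $\nu=0$. Since $\gamma'=-1/2$,
$$\Big\|\tfrac12P_a-\tfrac12P_b-\gamma\sum_jz_jP_{b,j}\Big\|^2=\tfrac12\rho+\gamma^2\nu-\gamma\rho'=\gamma^2\nu-(\gamma\rho)' .$$
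The integral of this expression over $[0,\pi/2]$ is
$$\mu\nu-\delta\,\mathbb 1[\nu>0],\qquad\mu:=\int_0^{\pi/2}\gamma^2\,dx=\tfrac23\big((\delta+\pi/4)^3-\delta^3\big).\tag{4.6}$$
Here $\mu<0.91$ if $\delta=1/3$, and $\mu=\pi^3/96<1/3$ if $\delta=0$. Thus $\mu\le\theta_j$ for all $j$ and both types.

*The root.* Let $\mathcal H:=L^2([0,\pi/2];(\mathbb R^2)^{\otimes m})\oplus\mathbb R^m$. Put $\varphi_a:=(1,a)\in\mathbb R^{m+1}$ and $\psi_a:=(\tfrac12P_a,0)$. Each $z_j=b_j+(1-2b_j)a_j$ is a linear function of $\varphi_a$. Hence there is a linear map $Y_v$ with
$$Y_v\varphi_a=\Big(\tfrac12P_b+\gamma\sum_jz_jP_{b,j},\ \big(\sqrt{\theta_j-\mu}\,z_j\big)_j\Big).$$
By (4.6) and $z_j^2=z_j$, the number $\|\psi_a-Y_v\varphi_a\|^2$ equals (4.5).

It remains to treat the inequalities $0\le u_j\le1$. Add a summand $\mathbb R^2$ to $\mathcal H$, and append $m$ zero coordinates to the vectors $\varphi_a$. Let $Y_v$ send the $j$th new unit vector to $(v_j,\sqrt{v_j(1-v_j)})\in\mathbb R^2$. This point has squared distance $v_j$ from $(0,0)$ and squared distance $1-v_j$ from $(1,0)$. Taking these two points as the vectors $\psi$, and the new unit vector as $\varphi$, completes the root. We have $t=2m+1$ and $D\le|\mathcal X|+1$. ∎

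## 5 Exponential separations

In this section, we show that almost all sets in Theorems 4.3 and 4.5 are expensive on their own. The lemma below follows the counting argument of Averkov et al. (2018). We include a proof because we also apply it to sets that are not polytopes.

**Lemma 5.1** *Let $\mathcal F$ be a finite family of uncertainty sets in the Euclidean ball of radius $2^m$ about $0\in\mathbb R^m$, each with $s(\Omega)\le2^{m/4}/m$. Suppose that the support functions of any two members differ by at least $1/10$ at some point of $[-1,1]^m$. Then $\log_2|\mathcal F|=O(2^m/m^3)$.*

*Proof* For $\Omega\in\mathcal F$, put
$$K_\Omega:=\{(c,\tau)\in E(\Omega)\mid c\in[-1,1]^m,\ \tau\le m2^m\}.$$
This set lies in the ball of radius $R:=2m2^m$ and has a description of order $M:=\lfloor2^{m/4}/m\rfloor+2m+1$. If $\sigma_\Omega(c)+1/10\le\sigma_{\Omega'}(c)$ with $c\in[-1,1]^m$, then $(c,\sigma_\Omega(c))\in K_\Omega$ has distance at least $\Delta:=2^{-m}/20$ from $K_{\Omega'}$. Fix one such *witness* for each pair of members.

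We first normalize the descriptions. As $K_\Omega$ is bounded, the described point is constant along every direction of $\mathcal L$ in which $L$ is constant. So $K_\Omega$ is an affine image of an affine section of the $M\times M$ psd cone. Add an upper bound on the trace, large enough to keep all witnesses in the image. This gives a compact spectrahedron $Q$ of some dimension $\nu\le M^2$.

By John's theorem, we may choose coordinates in which $Q$ contains the unit ball of $\mathbb R^\nu$ and lies in the ball of radius $\nu$. After deleting the common kernel, applying a congruence and padding,
$$Q=\Big\{y\in\mathbb R^\nu\ \Big|\ I_{M+1}+\sum_jy_jA_j\succeq0\Big\}.$$
Let $y\mapsto b_0+\sum_jy_jb_j$ be the map from $Q$ into $K_\Omega$. Since $0,\pm e_j\in Q$, we have $\|A_j\|\le1$ and $\|b_j\|\le R$ for all $j$.

Suppose that two members have the same $\nu$, and that all corresponding entries of $A_j$ and of $b_j/R$ differ by at most $\eta$. Mark the second member by primes. For $y\in Q$ we have $\|y\|_1\le M^3$, so
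$$\Big\|\sum_jy_j(A_j-A_j')\Big\|\le\theta:=2M^4\eta .$$
Hence $y':=y/(1+\theta)\in Q'$. The images of $y$ and $y'$ are at distance at most
$$(1+M^3)\sqrt{m+1}\,R\eta+2R\theta\le6\sqrt{m+1}\,M^4R\eta .$$
The same holds with the two members exchanged. For $\eta:=\Delta/(7\sqrt{m+1}\,M^4R)$, this contradicts the existence of a witness.

A member is therefore determined by $\nu$ and by the cells of width $\eta$ that contain its entries. There are $O(M^4+mM^2)=O(2^m/m^4)$ entries, all in $[-1,1]$, and $\log_2(1/\eta)=O(m)$. The bound follows. ∎

**Theorem 5.2** (Exponential separations) *For all sufficiently large $m$, the following assertions hold.*

(i) **(Optimal cost per objective)** *Consider the weights $w$ with all $w_T\in\{0,1\}$ and $w_{\{i\}}=1$ for every $i$. All but a fraction $2^{-2^{m-1}}$ of them satisfy $s(\Omega(w))>2^{m/4}/m$. For every $p\ge1$ and any such sets $\Omega_1,\dots,\Omega_p$, equal or not,*
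$$m(p-1)+\frac{2^{m/4}}m<\operatorname{ord}\mathcal W<mp+2^m,\qquad\operatorname{ord}\mathcal M=\sum_rs(\Omega_r)>\frac{p\,2^{m/4}}m .$$

(ii) **(Separation from approximate blocks)** *For all but a fraction $2^{-2^{m-1}}$ of the sets $\mathcal X\subseteq\{0,1\}^m$, every uncertainty set $\Omega'$ within $\ell_1$-Hausdorff distance $1/10$ of $\Pi(\mathcal X)$ satisfies $s(\Omega')>2^{m/4}/m$. For $p$ such truncated boxes, separate blocks of this accuracy have total order more than $p\,2^{m/4}/m$. The exact weighted sum has order at most $(2m+1)p+2^m+1$.*

*Proof* (i) There are $2^{2^m-m-1}$ such weights, and each $\Omega(w)$ lies in the ball of radius $2^m$. The greedy formula gives $\sigma_{\Omega(w)}(\mathbf 1_A)=\Gamma(A)$, which is an integer. These values determine $w$ by Möbius inversion, because
$$\Gamma([m])-\Gamma([m]\setminus B)=\sum_{T\subseteq B}w_T .$$
So Lemma 5.1 applies to the sets with $s(\Omega(w))\le2^{m/4}/m$. There are at most $2^{O(2^m/m^3)}$ of them, which gives the stated fraction for large $m$. The displayed bounds follow from Theorems 3.2 and 4.3.

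(ii) For $a\in\{0,1\}^m$, put $c_a:=2a-\mathbf 1_{[m]}$. On the box, $c_a^Tu=\|a\|_1-\|u-a\|_1$. Therefore
$$\sigma_{\Pi(\mathcal X)}(c_a)=\|a\|_1-\tfrac13\mathbb 1[a\in\mathcal X].$$
Call $\mathcal X$ exceptional if $\Pi(\mathcal X)$ has an approximation $\Omega'$ as in the statement with $s(\Omega')\le2^{m/4}/m$. Choose one for each exceptional $\mathcal X$. Its support function differs from that of $\Pi(\mathcal X)$ by at most $1/10$ on $[-1,1]^m$. Two chosen approximations thus differ by at least $1/3-2/10>1/10$ at some $c_a$. By Lemma 5.1, at most $2^{O(2^m/m^3)}$ of the $2^{2^m}$ sets $\mathcal X$ are exceptional. The upper bound is Theorem 4.5. ∎

**Remark 5.3** In (i), if $p\ge2^m$, then $\operatorname{ord}\mathcal M/\operatorname{ord}\mathcal W>2^{m/4}/(m(m+1))$. By Theorem 3.2(i), the same ratio separates the weighted sum from $p$ constraints with these uncertainty sets. Replacing each set by a pyramid over it adds only one dimension and one vertex. By Example 3.4, this raises the cost per objective from $m$ to more than $2^{m/4}/m$.

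## 6 Conclusion and perspectives

We have examined how far the one-block-per-function SDP of Chuong et al. (2022) can be compressed. For constraints and for the Chebyshev scalarization, optimal separate blocks are best possible. For weighted sums they are nearly best possible under pyramidal uncertainty. Under coverage or regular polygonal uncertainty, however, each further objective asymptotically costs only the dimension of its uncertainty set, and no exact reformulation can do better. By (2.2), this also shows that a product of polytopes, each of exponential psd rank, can have psd rank asymptotically equal to its dimension.

These results concern the order of the semidefinite cone, which is also its barrier parameter. The shared block can have many scalar variables, and we make no claim about running time.

Two questions remain open. Does $s(\Omega^p)=mp+O(1)$ force an $m$-dimensional polytope $\Omega$ to have an $(m,D)$-root for some $D$? Is the asymptotic cost per objective bounded by one constant for all polygons?

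## Appendix: An explicit reformulation

**Example A.1** (*The shared block for coverage uncertainty*) Let $\Omega_r=\Omega(w^r)$. We claim that $\sum_r\alpha_r\sigma_{\Omega_r}(c^r)$ is the minimum of $\operatorname{Tr}G$ subject to
$$\begin{pmatrix}G&C_1&\cdots&C_p\\C_1^T&H_1&&0\\\vdots&&\ddots&\\C_p^T&0&&H_p\end{pmatrix}\succeq0,\qquad2(C_r)_{T,i}=\sqrt{\alpha_rw^r_T}\,\big(c^r_i+(H_r)_{ii}\big)\quad\text{for all }r,\ T,\ i\in T.$$
Here $G$ is indexed by the nonempty sets $T\subseteq[m]$, and each $H_r$ has order $m$. The LMI has order $mp+2^m-1$. With the defining inequalities of $\Omega(w^r)$ written as a diagonal LMI, the objective blocks of Chuong et al. (2022) have total order $p(m+2^m-1)$.

To verify the claim, note that all sums $\sum_Tw_Ty_T$ with $y_T\in\{0\}\cup\{e_i\mid i\in T\}$ lie in $\Omega(w)$. They include all vertices, by the proof of Theorem 4.3. Hence
$$\sigma_{\Omega_r}(c^r)=\sum_Tw^r_T\,\mu^r_T,\qquad\mu^r_T:=\max\{0,\max_{i\in T}c^r_i\}.$$

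A feasible matrix is the Gram matrix of vectors $h_T$ and $g^r_i$, where vectors $g^r_i$ with different $r$ are orthogonal. Fix $T$. For each $r$ with $\mu^r_T>0$, choose $i_r\in T$ with $c^r_{i_r}=\mu^r_T$. Let $y$ be the sum of $\sqrt{\alpha_rw^r_T}\,g^r_{i_r}$ over these $r$. The equations give
$$\|h_T\|^2\ge2\langle h_T,y\rangle-\|y\|^2=\sum_r\alpha_rw^r_T\mu^r_T .$$
Summing over $T$ shows that $\operatorname{Tr}G\ge\sum_r\alpha_r\sigma_{\Omega_r}(c^r)$.

Equality is attained in the direct sum of $p$ copies of $L^2(\mathbb R)$. Let $g^r_i$ be the indicator of the interval between $0$ and $c^r_i$, placed in the $r$th copy. Let the $r$th component of $h_T$ be $\sqrt{\alpha_rw^r_T}$ times the indicator of $[0,\mu^r_T]$. The equations hold because $2\max\{c,0\}=c+|c|$, and $\|h_T\|^2=\sum_r\alpha_rw^r_T\mu^r_T$.
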